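# Icebergs Are Not the Hardest Case: Near-Tight Sketching Bounds for General Norms with Gaps up to n^{1/3}

Claude

*Autonomous unpublished manuscript*

***Abstract*— Many nodes hold pieces of a count vector $c$ with $n$ entries, and a server must tell $\|c\|\ge T$ from $\|c\|\le\lambda T$. For the maximum norm this is global iceberg detection, which takes about $n\lambda^2$ counters. Up to logarithmic factors, the same number suffices for every symmetric norm. We show that for general norms the answer is instead about $n\lambda$. Whenever $2\le1/\lambda\le n^{1/3}$, there is a norm for which every linear sketch needs $\Omega(n\lambda/\log^4n)$ counters, while $O(n\lambda\log n)$ counters suffice for every norm.**

**For $n^{1/3}\le 1/\lambda\le\sqrt n/\log^3n$ our construction gives $\Omega(n^{3/2}\lambda^{5/2}/\log^4n)$, which we do not match. In particular, for some norm, $n^{1/4}$ counters improve only by a polylogarithmic factor on the approximation given by one $F_2$ sketch. The lower bounds also hold in bits for one-pass turnstile streaming algorithms, and in bits per node for arbitrary one-round protocols on $n^2+1$ nodes, with polynomially bounded integer counts.**

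## I. Introduction

A monitoring system usually has a notion of normal behavior and wants an alarm when the data, added up over all sites, is far from normal. In the simplest case, normal means that no element is too frequent. Zhao, Lall, Ogihara, and Xu [1] studied this *global iceberg* problem under a gap assumption: an iceberg has count at least $T$, and every other element has count at most $\lambda T$. They solved it with $O(n\lambda^2)$ summable $F_2$ sketches [2] and proved a nearly matching lower bound. They closed by suggesting that summable sketches might serve for frequency queries in general.

Normal behavior often involves relations among many counts. For example, the traffic entering a subnetwork should balance the traffic leaving it. Any bounded, symmetric, convex region of acceptable deviations is, after closure, the unit ball of a norm on its span. So the natural general question is this: *given a gap $\lambda$, how large must a sketch be to handle an arbitrary norm?*

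There are good reasons to guess $n\lambda^2$ again. Up to logarithmic factors, that many counters suffice for every norm invariant under permutations and sign changes [3]. The guess is also right for all norms at both ends of the range. For constant $\lambda$, $n$ counters are enough. For $\lambda\le1/(2\sqrt n)$ one $F_2$ sketch is enough, because by John's theorem [4] every norm is within a factor $\sqrt n$ of a Euclidean norm.

We show that the guess is wrong, and we determine the correct dependence on $\lambda$ for all gaps up to $n^{1/3}$. The table gives the number of counters for the worst norm, omitting logarithmic factors.

| Gap $1/\lambda$ | Lower bound | Upper bound |
|---|---|---|
| $2$ to $n^{1/3}$ | $n\lambda$ | $n\lambda$ |
| $n^{1/3}$ to $\sqrt n/\log^3n$ | $n^{3/2}\lambda^{5/2}$ | $n\lambda$ |
| $2\sqrt n$ and above | $1$ | $1$ (classical) |

Our main contribution is the lower bound. It exceeds $n\lambda^2$ once $1/\lambda\gg\log^4n$. We prove it first for linear sketches, and then for arbitrary one-round protocols on $n^2+1$ nodes. The hard norm is chosen at random, but it has a polynomial-size description and can be evaluated by linear programming. The upper bound is a short combination of classical tools from convex geometry, and we include it to establish tightness.

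### A. The idea behind the lower bound

Choose about $n\lambda$ coordinates, divide them into small groups, and give each coordinate a sign. Call this a *pattern*. A normal input is Gaussian noise on these coordinates whose signed sum is exactly zero in every group. In an abnormal input, about $1/\lambda$ random groups are out of balance.

The server may well learn the pattern, but the sketch was fixed beforehand. If it has fewer counters than there are groups, then for most patterns it sees each group sum only through noise of constant size. A few unbalanced groups among many are then invisible.

The difficulty is that one norm must serve all patterns. Noise that is balanced for one pattern is unbalanced for the others, so the norm cannot simply add up the imbalances. We let it add up only those collections of groups that barely touch the support of any *other* pattern. Each support has density about $\lambda$, so a random collection of about $1/\lambda$ groups qualifies, provided there are only polynomially many patterns. A count of sign patterns shows that polynomially many are enough to defeat every sketch at once.

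Section II defines the problem and Section III describes the algorithm. Section IV proves the lower bound for linear sketches and analyzes the algorithm. Section V treats arbitrary messages. Section VI gives consequences, Section VII discusses earlier work, and Section VIII concludes.

## II. Problem Definition

There are $m$ nodes. Node $t$ sees a stream of signed updates that add up to a vector $c^{(t)}\in\mathbb Z^n$, and the aggregate is $c=\sum_tc^{(t)}$. All local and aggregate counts are at most $M$ in absolute value. A norm $\|\cdot\|$ on $\mathbb R^n$, a threshold $T>0$, and a gap parameter $\lambda\le1/2$ are known in advance.

In the *gap problem*, the server must raise an alarm if $\|c\|\ge T$ and stay silent if $\|c\|\le\lambda T$, in each case with probability at least $2/3$. Shared randomness and computation are free.

*Definition 1:* A *linear sketch with $k$ counters* consists of a random matrix $A\in\mathbb R^{k\times n}$ and an arbitrary decision rule applied to $(A,Ac)$. As is usual when counters have unlimited precision, it must solve the gap problem for all real vectors $c$.

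*Definition 2:* In a *one-round protocol*, the nodes speak once each, in order. A message may depend on the node's vector, the shared randomness, and all earlier messages. The server sees all messages. The protocol costs $s$ bits per node if, for each setting of the randomness, there are at most $2^{ms}$ possible transcripts.

A *summable sketch* of $s$ bits is a random additive map from $\mathbb Z^n$ to an abelian group of size at most $2^s$. It gives a one-round protocol of cost $s$ for any $m$.

We write $|x|$ and $|x|_\infty$ for the Euclidean and maximum norms, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\mathrm{TV}$ for total variation distance. Logarithms are natural, $n$ is sufficiently large, and all implied constants are absolute.

We use the following form of the Chernoff bound. If $X$ is a sum of $[0,1]$-valued variables, either independent or sampled without replacement, then

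$$\Pr[X\ge t]\le2^{-t}\qquad\text{for }t\ge6\,\mathrm E X.\tag{1}$$

The case without replacement follows from Hoeffding's convex ordering theorem [5].

## III. Algorithmic Overview

The algorithm keeps two Gaussian sketches. From the first, the server finds a normal vector that explains the counters. From the second, it estimates the part of the input that remains unexplained.

### A. Two Facts from Convex Geometry

Let $G$ be a standard Gaussian vector, $K$ the unit ball of the norm, and $\|y\|_*=\sup_{u\in K}\langle u,y\rangle$.

*Fact 1* (Lewis, Figiel and Tomczak-Jaegermann, Pisier; see [6, Chs. 2–3]): After a suitable invertible linear change of coordinates, $\mathrm E\|G\|\cdot\mathrm E\|G\|_*=O(n\log n)$.

*Fact 2* (matrix deviation inequality [7]): If $A$ is a $g\times n$ matrix of independent standard Gaussians, then
$$\mathrm E\sup_{u\in K}\big|\,|Au|-\sqrt g\,|u|\,\big|=O(\mathrm E\|G\|_*).$$

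### B. The Algorithm

Scale the norm so that $\lambda T=1$. Choose coordinates as in Fact 1, scaled so that
$$\mathrm E\|G\|_*=1,\qquad \gamma:=\mathrm E\|G\|=O(n\log n).$$
Let $x=Lc$ be the aggregate in these coordinates. Put $g=\lceil C_1n\lambda\log n\rceil$. The constants $C_1$ and $\kappa$ are fixed in Section IV-B.

**Algorithm 1: LOCAL SKETCH**

1. Draw shared independent $g\times n$ standard Gaussian matrices $A_1,A_2$.
2. For each update, add the corresponding multiples of the columns of $A_1L$ and $A_2L$ to two vectors of counters.

**Algorithm 2: CENTRAL DECISION**

1. Add the local counters to get $b_1,b_2$.
2. Let $x'$ be the vector of least Euclidean length in $K$ with $|A_1x'-b_1|_\infty\le1/n$. If there is none, raise an alarm.
3. Otherwise put $\hat u=A_2^{\top}(b_2-A_2x')/g$, and raise an alarm if $\|\hat u\|>\kappa/\lambda$.

## IV. The Gap Problem for General Norms

### A. Lower Bound for Linear Sketches

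**Theorem 1:** Let $n^{-1/2}\log^3n\le\lambda\le1/2$. There are a norm on $\mathbb R^n$ with $\|x\|\le n|x|_\infty$, a number $\beta\ge1$, distributions $\mu_0,\mu_1$ on $\mathbb R^n$, and an integer $k\le n$ with
$$k=\Omega\!\left(\frac{\min\{n\lambda,\;n^{3/2}\lambda^{5/2}\}}{\log^4n}\right)$$
such that the following hold.

(a) With probability $1-o(1)$, a sample from $\mu_0$ has $|x|\le n$ and $\|x\|\le\beta$. With probability $1-o(1)$, a sample from $\mu_1$ has $|x|\le n$ and $\|x\|\ge3\beta/\lambda$.

(b) For every $A\in\mathbb R^{k\times n}$, the laws of $Ax$ under $\mu_0$ and $\mu_1$ are within total variation distance $0.1$.

Consequently, no linear sketch with $k$ counters solves the gap problem for this norm.

We prove three lemmas and then construct the norm.

#### 1) Hiding a sparse change of covariance

**Lemma 2:** There is an absolute constant $\alpha\in(0,1/4]$ with the following property. Let $Z$ be a $k\times2N$ matrix with columns $y_1,\dots,y_N,z_1,\dots,z_N$ and $\|Z\|_{\rm op}\le1$. Put
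$$\Delta_e=y_ey_e^\top-z_ez_e^\top,\qquad\Delta(t)=\sum_et_e\Delta_e\quad(t\in\mathbb R^N).$$
Suppose that $\epsilon\in(0,1]$ satisfies
$$\epsilon^2\Big(\|\Delta(\mathbf 1)\|_F^2+\sum_e\|\Delta_e\|_F^2\Big)\le1.\tag{2}$$
Let $\delta$ have independent Bernoulli$(\epsilon)$ entries. Then the mixture $\mathrm E_\delta\,\mathcal N(0,I+2\alpha\Delta(\delta))$ is within total variation distance $0.05$ of $\mathcal N(0,I)$.

*Proof:* Since $\Delta(t)=Z\,\mathrm{diag}(t,-t)Z^\top$,
$$\|\Delta(t)\|_{\rm op}\le|t|_\infty,\qquad\|\Delta(t)\|_F\le\sqrt2\,|t|.\tag{3}$$
Let $H_{ef}=\mathrm{tr}(\Delta_e\Delta_f)$. By (3), $0\preceq H\preceq2I$. Hence $H^2\preceq2H$, and (2) gives
$$\epsilon^2\mathbf 1^\top H\mathbf 1\le1,\qquad\epsilon^2|H\mathbf 1|^2\le2,\qquad\epsilon^2\|H\|_F^2\le2.\tag{4}$$
Let $\delta'$ be an independent copy of $\delta$, and define
$$X=\delta^\top H\delta',\quad Y_0=\|\Delta(\delta)\Delta(\delta')\|_F,\quad Y_1=\epsilon|\mathbf 1^\top H\delta'|,\quad Y_2=\sqrt\epsilon\,|H\delta'|.$$

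We first show that $\mathrm EY_i^2\le4$ for each $i$. By (4),
$$\mathrm EY_1^2\le(\epsilon^2\mathbf 1^\top H\mathbf 1)^2+\epsilon^3|H\mathbf 1|^2\le3,\qquad \mathrm EY_2^2\le\epsilon^3|H\mathbf 1|^2+\epsilon^2\|H\|_F^2\le4.$$
For $Y_0$, independence gives
$$\mathrm EY_0^2=\|\mathrm E\,\Delta(\delta)^2\|_F^2=\Big\|\epsilon^2\Delta(\mathbf 1)^2+\epsilon(1-\epsilon)\sum_e\Delta_e^2\Big\|_F^2 .$$
The matrix $Z_e=(y_e,z_e)$ has operator norm at most one, so $\Delta_e^2\preceq Z_eZ_e^\top$ and $\sum_e\Delta_e^2\preceq I$. It follows that $\|\sum_e\Delta_e^2\|_F^2\le\sum_e\|\Delta_e\|_F^2$. By (2), each of the two terms in the last display has Frobenius norm at most one, so $\mathrm EY_0^2\le4$.

As a function of $(\delta,\delta')\in[0,1]^{2N}$, each $Y_i$ is convex in each coordinate separately. It is also 2-Lipschitz, by (3) and (4). A separately convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$ [8, Thm. 6.10]. Therefore
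$$\Pr[Y_i>2+t]\le e^{-t^2/8}\qquad(t>0).\tag{5}$$

The entries of $b=H\delta'$ satisfy $|b_e|=|\mathrm{tr}(\Delta_e\Delta(\delta'))|\le2$. For $0<\rho\le1/2$, the inequality $e^t-1\le t+t^2$ on $[-1,1]$ gives
$$\mathrm E_\delta\,e^{\rho X}=\prod_e\big(1+\epsilon(e^{\rho b_e}-1)\big)\le\exp(\rho Y_1+\rho^2Y_2^2).$$
By (5) and Cauchy–Schwarz, there are thus absolute constants $\rho>0$ and $C\ge1$ with
$$\mathrm Ee^{\rho X}\le C,\qquad\mathrm Ee^{\rho Y_0^2}\le C.$$

Finally, let $p_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. For symmetric $P,P'$ of operator norm at most $1/2$, Gaussian integration gives
$$\int\frac{p_{I+P}\,p_{I+P'}}{p_I}=\det(I-PP')^{-1/2}\le\exp\big(\tfrac12\mathrm{tr}(PP')+\|PP'\|_F^2\big).$$
The inequality uses the series for $\log\det$ and the bound $|\mathrm{tr}\,R^j|\le\|R\|_F^2\|R\|_{\rm op}^{j-2}$ for $j\ge2$. Put $\theta=4\alpha^2$, and take $\alpha$ small enough that $\theta\le\rho$. By Cauchy–Schwarz and Jensen's inequality, the $\chi^2$ divergence of the mixture from $\mathcal N(0,I)$ satisfies
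$$1+\chi^2\le\mathrm E\exp(\theta X/2+\theta^2Y_0^2)\le C^{\theta/(2\rho)+\theta^2/\rho}.$$
For a small enough absolute $\alpha$ this is at most $1.01$. Then $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le0.05$. ∎

#### 2) Patterns

Fix the parameters
$$\ell=\lceil\log n\rceil,\quad w=100\ell^2,\quad\beta=4\sqrt\ell,\quad h=\Big\lceil\frac{6\beta}{\lambda\sqrt\alpha}\Big\rceil,$$
$$N=\Big\lfloor\frac{n\ell}{hw^2}\Big\rfloor,\quad\epsilon=\frac hN,\quad k=\Big\lfloor\min\Big\{N,\frac{\ell^2N^{3/2}}h\Big\}\Big\rfloor .$$
Then $N=\Theta(n\lambda/\ell^{7/2})$ and $\ell^2N^{3/2}/h=\Theta(n^{3/2}\lambda^{5/2}/\ell^{15/4})$, so $k$ is as large as Theorem 1 claims. Also $Nw\le n$, and the lower bound on $\lambda$ gives $h\le N$.

A *pattern* consists of disjoint ordered groups $G_1,\dots,G_N\subset[n]$ of $w$ coordinates each, and a sign $\sigma_p$ for each coordinate $p$ in its support $W=\bigcup_eG_e$.

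Let $v_e$ be the unit vector with entries $\sigma_p/\sqrt w$ on $G_e$ and zero elsewhere. Let $u_e$ be $v_e$ with the entries in the second half of $G_e$ negated. These $2N$ vectors are orthonormal. Write $V=(v_1,\dots,v_N)$, and let $I_W$ be the coordinate projection onto $W$.

Call $A\in\mathbb R^{k\times n}$ *generic* if any $k$ of its columns are linearly independent. For a generic $A$ and a pattern, put
$$\Sigma=AI_WA^\top,\qquad Q=\Sigma^{-1/2}AI_W,\qquad y_e=Qv_e,\qquad z_e=Qu_e.$$
Since $QQ^\top=I$, the matrix with columns $y_e,z_e$ has operator norm at most one. We call the pattern *good for $A$* if
$$\|QV\|_{\rm op}^2\le1/2\tag{6}$$
and the vectors $y_e,z_e$ satisfy (2).

**Lemma 3:** For each generic $A$, a uniformly random pattern is good with probability at least $0.99$.

*Proof:* Condition on $W$, which fixes $Q$. Let $q_p$ be the columns of $Q$, and $\tau_p=|q_p|^2$. Then $0\le\tau_p\le1$ and $\sum_{p\in W}\tau_p=k$.

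Each group is a uniform $w$-subset of $W$, so $\sum_{p\in G_e}\tau_p$ has mean $k/N\le1$. By (1), with probability $1-o(1)$ all these sums are at most $6\ell$. Fix such groups. Then $QV=\sum_p\sigma_pB_p$, where for $p\in G_e$ the $k\times N$ matrix $B_p$ has $q_p/\sqrt w$ in column $e$ and zeros elsewhere. The matrix Rademacher inequality [9] states that
$$\Pr\Big[\big\|\textstyle\sum_p\sigma_pB_p\big\|_{\rm op}\ge t\Big]\le(k+N)e^{-t^2/(2\nu)},$$
where $\nu=\max\{\|\sum_pB_pB_p^\top\|_{\rm op},\|\sum_pB_p^\top B_p\|_{\rm op}\}$. Here the first sum is $I/w$, and the second is diagonal with entries at most $6\ell/w$. So $\nu\le0.06/\ell$, and (6) fails with conditional probability at most $2ne^{-4\ell}=o(1)$.

For (2), condition only on $W$ again. We have
$$\Delta_e=\frac2w\sum_{p,p'}\sigma_p\sigma_{p'}\,(q_pq_{p'}^\top+q_{p'}q_p^\top),$$
where $p$ runs over the first half of $G_e$ and $p'$ over the second. The products $\sigma_p\sigma_{p'}$ of distinct pairs are orthonormal random variables. Each matrix in parentheses has squared Frobenius norm at most $4\tau_p\tau_{p'}$. A uniform pair of distinct elements of $W$ has $\mathrm E\,\tau_p\tau_{p'}\le2k^2/(Nw)^2$. Hence
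$$\mathrm E\|\Delta(\mathbf 1)\|_F^2=\sum_e\mathrm E\|\Delta_e\|_F^2\le\frac4{w^2}\cdot\frac{Nw^2}4\cdot\frac{8k^2}{N^2w^2}=\frac{8k^2}{Nw^2}.$$
The left side of (2) therefore has mean at most $16h^2k^2/(N^3w^2)\le16\ell^4/w^2=0.0016$. Markov's inequality completes the proof. ∎

#### 3) A small family of patterns

Let $J=n^4$. In a family of $J$ patterns, we mark the objects belonging to pattern $j$ by a subscript $j$. Call a weight vector $t\in[0,1]^N$ *feasible for $j$* if
$$\sum_et_e\,|G_{j,e}\cap W_i|\le20\ell\qquad\text{for every }i\ne j.\tag{7}$$

**Lemma 4:** There is a family of $J$ patterns with these two properties.

(i) For every generic $A$, at least $0.98J$ of the patterns are good.

(ii) If $j$ is uniform and $\delta$ has independent Bernoulli$(\epsilon)$ entries, then $\delta$ is feasible for $j$ with probability $1-o(1)$.

*Proof:* Choose the patterns independently and uniformly.

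For (i), we count the sets of patterns that can arise as the good set of a generic $A$. Condition (6) is equivalent to
$$A(I_W-2VV^\top)A^\top\succeq0.$$
This is decided by the signs of the $k$ non-leading coefficients of the characteristic polynomial, each of degree at most $2k$ in the entries of $A$. For any symmetric $R$ supported on $W\times W$, we have $\|QRQ^\top\|_F^2=\mathrm{tr}\big((\Sigma^{-1}ARA^\top)^2\big)$. So after multiplication by $(\det\Sigma)^2$, condition (2) is one polynomial inequality of degree at most $4k$.

There are at most $(2n)^n$ possible patterns. The good set of $A$ is thus determined by the signs of $r=(k+1)(2n)^n$ polynomials, allowing repetitions, of degree at most $d=4k$ in $v=kn$ variables. For $r\ge v$, such polynomials have at most $(8edr/v)^v$ sign vectors in $\{-,0,+\}^r$ (Warren's theorem, in the form given in [10]). So there are $e^{O(n^3\log n)}$ good sets.

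Each of them has probability at least $0.99$, by Lemma 3. By Hoeffding's inequality, it contains fewer than $0.98J$ of the chosen patterns with probability $e^{-\Omega(n^4)}$. A union bound gives (i) with probability $1-o(1)$.

For (ii), Chebyshev's inequality shows that $\delta$ has at most $2h$ ones except with probability $1/h=o(1)$. Fix such a $\delta$, the index $j$, and pattern $j$. The selected groups contain at most $2hw$ coordinates. For $i\ne j$, the set $W_i$ is a uniform $Nw$-subset of $[n]$, so the left side of (7) has mean at most $2hNw^2/n\le2\ell$. By (1), some constraint fails with probability at most $J2^{-20\ell}\le n^{-9}$.

The failure probability in (ii), averaged over the family, is therefore $o(1)$. By Markov's inequality, (ii) holds for a $1-o(1)$ fraction of families. ∎

#### 4) The norm

*Proof of Theorem 1:* Fix the family of Lemma 4 and define
$$\|x\|=\max\Big\{|x|_\infty,\ \max_{j}\ \max_{t\text{ feasible for }j}\ \sum_et_e\,|\langle v_{j,e},x\rangle|\Big\}.\tag{8}$$
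This is a maximum of seminorms that includes $|x|_\infty$, so it is a norm. It can be evaluated by solving $J$ linear programs of polynomial size. Since $N\sqrt w\le n$, it satisfies $\|x\|\le n|x|_\infty$.

Draw $j$ and $\delta$ as in Lemma 4(ii). Under $\mu_0$ and $\mu_1$ respectively, let $x$ be a centered Gaussian with covariance
$$\Gamma_0=I_{W_j}-V_jV_j^\top,\qquad \Gamma_1=\Gamma_0+\alpha\sum_e\delta_e\,(v_{j,e}v_{j,e}^\top-u_{j,e}u_{j,e}^\top).$$
By orthonormality, both matrices lie between $0$ and $I_{W_j}$. So $x$ is supported on $W_j$. With probability $1-o(1)$ it has $|x|\le n$ and $|x|_\infty\le2\sqrt\ell$.

*Part (a).* Under $\mu_0$, we have $\langle v_{j,e},x\rangle=0$ for all $e$, so pattern $j$ contributes nothing to (8). For $i\ne j$ and $t$ feasible for $i$, (7) gives
$$\sum_et_e|\langle v_{i,e},x\rangle|\le\frac{|x|_\infty}{\sqrt w}\sum_et_e|G_{i,e}\cap W_j|\le2|x|_\infty .$$
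Hence $\|x\|\le\beta$ with probability $1-o(1)$.

Under $\mu_1$, given $j$ and $\delta$, the variables $\langle v_{j,e},x\rangle$ with $\delta_e=1$ are independent $\mathcal N(0,\alpha)$. Averaging over $\delta$, the sum $\sum_e\delta_e|\langle v_{j,e},x\rangle|$ has mean $h\sqrt{2\alpha/\pi}$ and variance at most $\alpha h$. With probability $1-o(1)$ it is at least $h\sqrt\alpha/2\ge3\beta/\lambda$ and $\delta$ is feasible for $j$. In that event $\|x\|\ge3\beta/\lambda$.

*Part (b).* Let $A$ be generic, and condition on a pattern $j$ that is good for $A$. We drop the subscript $j$. Since $Ax=\Sigma^{1/2}Qx$, it suffices to compare the two laws of $Qx$. By (6), the matrix
$$R=\tfrac12I-QVV^\top Q^\top$$
is positive semidefinite. The covariances of $Qx$ are
$$Q\Gamma_0Q^\top=\tfrac12I+R,\qquad Q\Gamma_1Q^\top=\tfrac12\big(I+2\alpha\Delta(\delta)\big)+R.$$
So the two laws are obtained from the two laws in Lemma 2 by the same operation: divide by $\sqrt2$ and add an independent $\mathcal N(0,R)$ vector. Their distance is at most $0.05$. Averaging over $j$ and using Lemma 4(i) gives distance at most $0.07$.

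Every $A$ is a limit of generic matrices, and total variation distance is lower semicontinuous under weak convergence. This proves (b) for all $A$.

For the last assertion, scale the inputs so that $T=\beta/\lambda$. By (a), a correct sketch raises an alarm more often under $\mu_1$ than under $\mu_0$, by at least $1/3-o(1)$. Some setting of its randomness does so too, contradicting (b). ∎

### B. Analysis of the Algorithm

**Theorem 5:** For every norm on $\mathbb R^n$ and $1/n\le\lambda\le1/2$, the gap problem has a linear sketch with $O(n\lambda\log n)$ counters. For integer counts bounded by $M$, it has a summable sketch of $O(n\lambda\log n\log(nM))$ bits.

*Proof:* If $g>n$, store $c$ itself. Otherwise use Algorithms 1 and 2. We assume only that $b_i$ depends on $A_i$ and $c$, and that $|b_i-A_ix|_\infty\le1/n$.

If $x'$ exists, then $u=x-x'$ is independent of $A_2$. Splitting the rows of $A_2$ along $u$ and $u^\perp$ gives
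$$\hat u=\frac{\chi^2}g\,u+\frac\chi g\,|u|\,G'+\zeta.\tag{9}$$
Here $\chi^2$ is chi-squared with $g$ degrees of freedom, $G'$ is an independent standard Gaussian on $u^\perp$, and $\zeta=A_2^\top(b_2-A_2x)/g$. Jensen's inequality gives $\mathrm E\|G'\|\le\gamma$. The triangle inequality gives $\mathrm E\|\zeta\|\le\gamma/n\le\gamma/g$.

Suppose $\|x\|\le1$. Then $x'$ exists, $u\in2K$, and $|A_1u|\le2\sqrt g/n$. By Fact 2, $\mathrm E|u|=O(1/\sqrt g)$. So (9) gives
$$\mathrm E\|\hat u\|=O(1+\gamma/g)=O\big((n\log n)/g\big)=O\big(1/(C_1\lambda)\big).\tag{10}$$

Suppose instead that $\|x\|\ge1/\lambda$ and $x'$ exists. Then $\|u\|\ge1/(2\lambda)$. Let $f$ be a functional of dual norm one with $f(u)=\|u\|$. There is an absolute $\kappa_1>0$ such that $\chi^2/g\ge\kappa_1$ with probability at least $0.99$. Given such a $\chi$, the variable $f(\hat u-\zeta)$ is Gaussian with mean $\mu\ge\kappa_1/(2\lambda)$. Whatever its variance, it lies in $[-\mu/100,\mu/100]$ with probability at most $0.01$. Put $\kappa=\kappa_1/400$. Then $\|\hat u-\zeta\|>2\kappa/\lambda$ with probability at least $0.98$.

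Choose $C_1$ so large that both (10) and $\mathrm E\|\zeta\|$ are at most $\kappa/(100\lambda)$. By Markov's inequality, the algorithm errs with probability at most $0.03$ in either case.

For the bit bound, round the entries of $A_iL$ to multiples of $1/(n^2M)$. This changes each aggregate counter by at most $1/n$. Keep the counters modulo $n^3$, so that they are summable and take $O(\log(nM))$ bits each. The server reads them in $[-n^3/2,n^3/2)$, and also raises an alarm if any exceeds $\sqrt n$ in absolute value.

If $|x|\le n$, then with probability $1-o(1)$ no counter wraps around, and the analysis above applies. If $\|x\|\le1$, then $|x|\le\sqrt{\pi/2}\,\mathrm E\|G\|_*<2$, so the added alarm fires with probability $o(1)$. If $|x|>n$, then an $\mathcal N(0,|x|^2)$ variable reduced modulo $n^3$ has density $O(1/n)$, so the added alarm fires with probability $1-O(n^{-1/2})$. ∎

## V. Using Nonlinear Messages

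Theorem 1 does not by itself exclude modular counters or other encodings of integer data. We now show that with enough nodes, no encoding helps.

**Theorem 6:** Take $n,\lambda,\beta,k$ and the norm from Theorem 1. Let $m=n^2+1$, $M=n^9$, and $T=2\beta n^4/\lambda$. Every one-round protocol for this gap problem costs more than $k/12$ bits per node.

*Proof:* Suppose that a protocol has cost $s=k/12$. Note that $1\le s\le n$.

*The inputs.* Put $r=n^2$. Independently draw $x$ from $\mu_0$ or $\mu_1$, vectors $a_1,\dots,a_r\sim\mathcal N(0,n^6I)$, and $\eta\sim\mathcal N(0,n^{-4}I)$. Let
$$Z=\eta+a_1+\dots+a_r,\qquad a_m=x-Z.$$
Give node $t$ the vector $\lfloor n^4a_t\rfloor$, or zero if that vector has an entry exceeding $M$ in absolute value.

With probability $1-o(1)$, no vector is replaced, $|c|_\infty\le M$, and $|n^{-4}c-x|_\infty\le1/n$. Then $\|n^{-4}c-x\|\le1$. By Theorem 1(a), with probability $1-o(1)$ we have $\|c\|\le\lambda T$ under $\mu_0$ and $\|c\|\ge T$ under $\mu_1$. Fix the protocol's randomness so that its alarm probabilities in the two cases differ by at least $1/3-o(1)$.

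Let $\pi$ be the transcript of the first $r$ nodes. The pair $(\pi,Z)$ is independent of $x$. There are at most $4^{rs}$ values of $\pi$, so those of probability below $e^{-2rs}$ have total probability $o(1)$. Fix any other value of $\pi$.

The inputs that produce $\pi$ form a product set. Thus, given $\pi$, the $a_t$ are independent. Each $a_t$ is conditioned on an event of some probability $e^{-s_t}$, and $\sum_{t\le r}s_t\le2rs$. Let $\varphi_t$ be the conditional characteristic function of $a_t$, and let
$$\Xi=\Big\{\xi\in\mathbb R^n:\ \frac1r\sum_{t\le r}|\varphi_t(\xi)|^2\ge\frac12\Big\}.$$

*The set $\Xi$ is close to a subspace of dimension at most $k$.* Choose a maximal sequence $\xi_1,\dots,\xi_d\in\Xi$, each at distance at least $n^{-2}$ from the span of its predecessors. Let $E$ be its span. Every point of $\Xi$ is within $n^{-2}$ of $E$.

Before we condition on $\pi$, the variable $\langle\xi_i,a_t\rangle$, given the earlier such variables, is Gaussian with standard deviation at least $n$. Reduced modulo the period of $e^{\mathrm i y}$, it has density at most $1+2\sum_{j\ge1}e^{-j^2n^2/2}\le2^{1/n}$ relative to the uniform law. So the $d$ reduced variables have joint relative density at most $2$, and at most $2e^{s_t}$ after conditioning.

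Their Kullback–Leibler divergence from the uniform law is therefore at most $s_t+1$. Divergence from a product law is at least the sum of the marginal divergences. Pinsker's inequality now gives
$$\sum_{i\le d}|\varphi_t(\xi_i)|^2\le2(s_t+1).$$
Averaging over $t$ yields $d/2\le4s+2$. Hence $d\le12s=k$.

*Shifts orthogonal to $E$ are invisible.* Let $p$ be the density of $Z$ given $\pi$. Let $b\perp E$ with $|b|\le n$. We claim that
$$\|p-p(\cdot-b)\|_1=o(1),\tag{11}$$
uniformly in $b$ and in the transcripts under consideration.

Fix a Schwartz function $\psi$ on $\mathbb R$ whose Fourier transform equals one on $[-1,1]$. Put
$$\psi_n(y)=\psi(y/n)/n,\qquad\bar p(z)=\int p(z-yb)\,\psi_n(y)\,dy.$$
Then
$$\|\bar p-\bar p(\cdot-b)\|_1\le\|\psi_n-\psi_n(\cdot-1)\|_1\le\|\psi'\|_1/n.$$
It therefore suffices to show that $\|p-\bar p\|_1=o(1)$.

The Fourier transform of $p-\bar p$ is
$$e^{-|\xi|^2/(2n^4)}\,\big(1-\hat\psi(n\langle\xi,b\rangle)\big)\prod_{t\le r}\varphi_t(\xi).$$
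It vanishes on $\Xi$, because there $|\langle\xi,b\rangle|\le1/n$. Outside $\Xi$, the product has absolute value at most $2^{-r/2}$, by the inequality of arithmetic and geometric means. Fourier inversion gives
$$\sup_z|p(z)-\bar p(z)|=O(2^{-n^2/2}n^{2n}).$$
The ball of radius $n^9$ has volume at most $(2n^9)^n$, so it contributes $o(1)$ to $\|p-\bar p\|_1$.

For the rest of the space, the Gaussian tail bound gives
$$\Pr[\,|Z|>n^8\mid\pi\,]\le e^{2rs}e^{-n^7}=o(1).$$
Also $\int_{|y|>n^2}|\psi_n|=o(1)$. So both $p$ and $|\bar p|$ have integral $o(1)$ outside that ball. This proves (11).

*Conclusion.* Let $P$ be the orthogonal projection onto $E$. Whenever $|x|\le n$, (11) with $b=x-Px$ shows that $x-Z$ and $Px-Z$ are within distance $o(1)$, given $\pi$. Since $\dim E\le k$, Theorem 1(b) applies to $Px$. So, given $\pi$, the two laws of $a_m=x-Z$ are within distance $0.1+o(1)$.

The output is a function of $\pi$ and $a_m$. Its two alarm probabilities therefore differ by at most $0.1+o(1)$, a contradiction. ∎

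## VI. Properties

### A. Discussion of the Gap

Theorems 1, 5, and 6 together give our main conclusion.

**Corollary 7:** Let $n^{-1/3}\le\lambda\le1/2$. For the worst norm on $\mathbb R^n$, the gap problem takes $n\lambda$ linear counters, up to polylogarithmic factors in $n$. With $m=n^2+1$ and $M=n^9$, its worst-case one-round cost is $n\lambda$ bits per node, up to such factors.

The bounds can also be read with the number of counters $k$ fixed, again ignoring logarithmic factors. For $n^{2/3}\le k\le n$, the best gap $1/\lambda$ achievable for all norms is $n/k$. For $k$ between a large constant and $n^{1/4}$, it is $\sqrt n$.

The cost thus changes abruptly near John's bound. A constant number of counters suffices at $1/\lambda=2\sqrt n$, but more than $n^{1/4}$ are needed at $1/\lambda=\sqrt n/\log^3n$.

### B. Streamed Data

A one-pass turnstile algorithm with $s$ bits of memory gives a one-round protocol of cost $s$: each node feeds in its vector and passes on the memory. The streams arising in Theorem 6 have $n^{O(1)}$ unit updates. So the lower bound holds for streams of polynomial length, even if random bits are free. Under the same convention on randomness, Algorithm 1 matches it up to logarithmic factors for $\lambda\ge n^{-1/3}$.

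### C. Arbitrary Topologies and Nonnegative Counts

The sketch of Theorem 5 is summable. Like that of [1], it can be aggregated along any spanning tree, and its output does not depend on how the counts are split. Conversely, any scheme in which each node sends one message to its parent is a one-round protocol. So Theorem 6 holds for every tree on $n^2+1$ nodes.

Negative counts are not essential. Adding $M$ to every local count makes the data nonnegative, and turns the query into the norm of the deviation from a fixed baseline.

## VII. Background and Related Work

The gap formulation and the emphasis on summable sketches come from Zhao *et al.* [1]. For the maximum norm, lower bounds of order about $n\lambda^2$ go back to Saks and Sun [11] and Bar-Yossef *et al.* [12]. The closest general result is that of Błasiok *et al.* [3]. For every symmetric norm they determine the streaming space up to logarithmic factors, and show that it decreases as the square of the approximation factor. Theorem 1 shows that this rate fails without symmetry.

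Andoni, Krauthgamer, and Razenshteyn [13] characterize the norms with constant-size, constant-factor sketches through embeddings. Their lower bounds apply even to interactive two-party protocols, but by John's theorem they cannot exceed $O(\lambda\sqrt n)$. Strong bounds are also known for particular matrix norms [14], [15]. We know of no published lower bound, for any norm with $\lambda\ge n^{-1/2}$, that exceeds $n\lambda^2$ by more than logarithmic factors.

Several ingredients of our proofs have precedents. Gaussian inputs and the $\chi^2$ method were used against linear sketches by Andoni *et al.* [16]. Groups that are unknown when the summary is made appear in the hidden matching and hypermatching problems [17], [18]. Families of sets with small intersections recall the designs of Nisan and Wigderson [19]. The step specific to our problem is the constraint (7), which lets polynomially many hidden patterns coexist in one norm while each occupies about $n\lambda$ coordinates.

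The principle that general summaries behave like linear ones is due to Li, Nguyen, and Woodruff [20]. Section V follows the Fourier approach of Hosseini, Lovett, and Yaroslavtsev [21], and its dimension bound is a version of Chang's lemma. Related transfers to real sketches were given for integer sketches in [22] and for polynomial-length streams in [23]. We gave a direct proof of the version needed here.

In the upper bound, the first stage is the low $M^*$ estimate of Milman and of Pajor and Tomczak-Jaegermann [24]. The second is Mathé's Gaussian estimator [25]. Heinrich [26] composed two such stages for function approximation.

## VIII. Conclusion

Iceberg detection is not the hardest threshold query on distributed counts. For gaps $1/\lambda$ up to $n^{1/3}$, the worst norm costs about $n\lambda$ rather than $n\lambda^2$. In that range, summable sketches attain the worst-case cost of arbitrary one-round protocols on $n^2+1$ nodes, up to logarithmic factors.

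Three questions remain. Our bounds do not meet for gaps between $n^{1/3}$ and $\sqrt n$. Our lower bound for nonlinear messages needs many nodes, and we do not know whether it holds for two. It also says nothing about protocols with further rounds of communication.

## References

[1] H. Zhao, A. Lall, M. Ogihara, and J. Xu, "Global iceberg detection over distributed data streams," in *Proc. ICDE*, 2010.

[2] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments," in *Proc. STOC*, 1996.

[3] J. Błasiok, V. Braverman, S. R. Chestnut, R. Krauthgamer, and L. F. Yang, "Streaming symmetric norms via measure concentration," in *Proc. STOC*, 2017.

[4] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, 1948.

[5] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

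[6] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[7] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," in *Geometric Aspects of Functional Analysis*, 2017.

[8] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[9] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[10] N. Alon, "Tools from higher algebra," in *Handbook of Combinatorics*. Elsevier, 1995.

[11] M. Saks and X. Sun, "Space lower bounds for distance approximation in the data stream model," in *Proc. STOC*, 2002.

[12] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," in *Proc. FOCS*, 2002.

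[13] A. Andoni, R. Krauthgamer, and I. Razenshteyn, "Sketching and embedding are equivalent for norms," *SIAM J. Comput.*, vol. 47, 2018.

[14] Y. Li and D. P. Woodruff, "Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings," in *Proc. APPROX/RANDOM*, 2016.

[15] L. F. Yang, "Near-optimal bounds for sketching the Schatten norms," arXiv:2608.22247, 2026.

[16] A. Andoni, H. L. Nguyen, Y. Polyanskiy, and Y. Wu, "Tight lower bound for linear sketches of moments," in *Proc. ICALP*, 2013.

[17] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf, "Exponential separations for one-way quantum communication complexity, with applications to cryptography," in *Proc. STOC*, 2007.

[18] E. Verbin and W. Yu, "The streaming complexity of cycle counting, sorting by reversals, and other problems," in *Proc. SODA*, 2011.

[19] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. Syst. Sci.*, vol. 49, 1994.

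[20] Y. Li, H. L. Nguyen, and D. P. Woodruff, "Turnstile streaming algorithms might as well be linear sketches," in *Proc. STOC*, 2014.

[21] K. Hosseini, S. Lovett, and G. Yaroslavtsev, "Optimality of linear sketching under modular updates," in *Proc. CCC*, 2019.

[22] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou, "Lifting linear sketches: Optimal lower bounds and adversarial robustness," in *Proc. STOC*, 2025.

[23] C. Jiang, Y. Liu, and H. Yu, "Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams," preprint, 2026.

[24] A. Pajor and N. Tomczak-Jaegermann, "Subspaces of small codimension of finite-dimensional Banach spaces," *Proc. Amer. Math. Soc.*, vol. 97, 1986.

[25] P. Mathé, "Random approximation of Sobolev embeddings," *J. Complexity*, vol. 7, 1991.

[26] S. Heinrich, "Lower bounds for the complexity of Monte Carlo function approximation," *J. Complexity*, vol. 8, 1992.
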